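# Exact conditions on a vanishing Mann term in a scheme for constrained split monotone variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guan, Ceng and Hu (J. Inequal. Appl. 2018) solve a constrained split monotone variational inclusion by a scheme with viscosity coefficients $\alpha_n$, Mann coefficients $\gamma_n\to0$, a Lipschitzian mapping $F$ and a strongly monotone Lipschitzian operator $V$. Their theorem needs $\tau F$ to be small compared with $\mu V$. We assume only that $\mu V-\tau F$ is strongly monotone. Among null coefficient sequences of bounded variation with $\sum\alpha_n=\infty$, we characterize those that give strong convergence for all data. The condition is that the mean of $\sum_I\alpha_n+\ln(1+\sum_I\gamma_n)$, over $k$ consecutive blocks $I$ with $\sum_I\alpha_n\ge1$, tends to infinity with $k$, uniformly in the blocks. For affine data the exact condition is the same without the logarithm. The data may include a redundant mapping whose weight tends to zero, and the necessity proofs use this freedom. An example shows that affine and nonlinear data differ even for a single mapping. For $\gamma_n=c\alpha_n$ we also find the sharp bound on the Lipschitz constant of $F$.

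**MSC:** 47H05; 47H09; 47J22; 47J25

**Keywords:** Strong convergence; Split monotone variational inclusion; Variational inequality; Viscosity approximation; Necessary and sufficient condition; Hilbert spaces

## 1 Introduction

A variational inequality posed over the solution set of another problem is a standard way of selecting one solution, and viscosity methods are the usual tool for computing it. In this paper the underlying problem is a split monotone variational inclusion in the sense of Moudafi [2]: find $x^*\in H_1$ such that

$$0\in B_1x^*,\qquad 0\in f(Ax^*)+B_2(Ax^*).\tag{1.1}$$

Let $\Gamma$ be its solution set. Adding a variational inequality and finitely many fixed point constraints gives $\mathcal F=\Gamma\cap\mathrm{VI}(C,D)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)$. One seeks $q\in\mathcal F$ with

$$\langle\mu Vq-\tau Fq,\,q-p\rangle\le0,\quad\forall p\in\mathcal F,\tag{1.2}$$

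where $F$ is $L$-Lipschitzian and $V$ is $\eta$-strongly monotone and $K$-Lipschitzian.

Viscosity approximation with a contraction goes back to Moudafi [3] and Xu [4]. Marino and Xu [5] added a strongly positive linear operator, and Tian [6] a strongly monotone one. In 2011, Ceng, Ansari and Yao [7] studied, for a nonexpansive mapping $S$,

$$x_{n+1}=P_C[\alpha_n\tau Fx_n+(I-\alpha_n\mu V)Sx_n]$$

under the hypothesis

$$0<\mu<2\eta/K^2,\qquad \tau L<\tau_0:=1-\sqrt{1-\mu(2\eta-\mu K^2)}.\tag{1.3}$$

In 2018, Guan, Ceng and Hu [1] introduced the scheme

$$\begin{cases}
u_n=J_{\lambda_1}^{B_1}[x_n+\lambda_0A^*(J_{\lambda_2}^{B_2}(I-\lambda_2f)-I)Ax_n],\\
v_n=P_C(u_n-\xi Du_n),\\
y_n=\beta_nv_n+(1-\beta_n)\sum_{i=1}^N\omega_i^{(n)}T_iv_n,\\
x_{n+1}=P_C[\alpha_n\tau Fx_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu V)y_n],
\end{cases}\tag{1.4}$$

with $\gamma_n\to0$. They obtained $x_n\to q$, again under (1.3).

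Two neighboring situations are well understood. Yamada's hybrid steepest descent method [8] evaluates the whole operator of (1.2) at one point and needs no comparison between its two parts. Averaging that stays bounded away from zero permits other arguments, such as those of Suzuki [9] and Maingé [10]. Recent work on rates for viscosity schemes with a Mann term [11] and on vanishing resolvent parameters [12] assumes a contractive viscosity mapping.

**Remark 1.1**

(1) Problem (1.2) is uniquely solvable whenever $\mu V-\tau F$ is $\sigma$-strongly monotone for some $\sigma>0$. Since $\tau_0\le\mu\eta$, this follows from (1.3), and it is much weaker. For which $\{\alpha_n\}$ and $\{\gamma_n\}$ does it suffice for the convergence of (1.4)?

(2) If $\gamma_n=c\alpha_n$, as in the numerical example of [1], how large may $\tau L$ be?

In this paper we answer both questions. For a finite set $I$ of indices, write $\alpha(I)=\sum_{n\in I}\alpha_n$ and $\gamma(I)=\sum_{n\in I}\gamma_n$. A *chain of length $k$* consists of adjacent intervals of indices $I_1,\dots,I_k$, called blocks, with $\alpha(I_j)\ge1$. Put

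$$\Phi_k=\inf\sum_{j=1}^k\bigl[\alpha(I_j)+\ln(1+\gamma(I_j))\bigr],\qquad
\Psi_k=\inf\sum_{j=1}^k\bigl[\alpha(I_j)+\gamma(I_j)\bigr],\tag{1.5}$$

where the infima are over all chains of length $k$. We call the two sums the *logarithmic cost* and the *linear cost* of the chain. Under conditions (C1)–(C5) of Section 2, we prove the following.

- Scheme (1.4) converges strongly to $q$ for all data if and only if $\Phi_k/k\to\infty$.
- It does so for all affine data if and only if $\Psi_k/k\to\infty$.
- If $\gamma_n=c\alpha_n$ and $\sigma\le\mu\eta+\tau L$, it does so for all data with the given constants $\tau L$, $\mu\eta$, $\sigma$ if and only if $(\tau L)^2<(\mu\eta)^2+2c\sigma$.

To our knowledge, no necessary and sufficient condition for removing (1.3) was previously known.

## 2 Preliminaries

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. A mapping $X$ is $\sigma$-strongly monotone if $\langle Xx-Xy,x-y\rangle\ge\sigma\|x-y\|^2$. It is $\rho$-inverse strongly monotone if this inner product is at least $\rho\|Xx-Xy\|^2$. It is a $k$-strict pseudo-contraction, $0\le k<1$, if

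$$\|Xx-Xy\|^2\le\|x-y\|^2+k\|(I-X)x-(I-X)y\|^2.$$

As in [1], $A:H_1\to H_2$ is bounded and linear, and $B_1,B_2$ are maximal monotone, with $\operatorname{dom}B_1\subset C$ and resolvents $J_\lambda^{B_i}$. The mappings $f:H_2\to H_2$ and $D:C\to H_1$ are $\rho$- and $\delta$-inverse strongly monotone. Each $T_i:C\to C$ is a $k_i$-strict pseudo-contraction, $\mathcal F\ne\emptyset$, and $x_1\in C$. We assume:

(C1) $\alpha_n>0$, $\gamma_n\ge0$, $\alpha_n+\gamma_n<1$, $\alpha_n+\gamma_n\to0$, $\sum\alpha_n=\infty$, and $\sum(|\alpha_{n+1}-\alpha_n|+|\gamma_{n+1}-\gamma_n|)<\infty$;

(C2) $\lambda_0,\lambda_1>0$, $\lambda_0\|A\|^2<1$, $0<\lambda_2<2\rho$, $0<\xi<2\delta$;

(C3) $\max k_i\le\beta_n<1$, $\omega_i^{(n)}\ge0$, $\sum_i\omega_i^{(n)}=1$, these sequences have bounded variation, and $l:=\lim\beta_n<1$;

(C4) the $T_i$ with $\lim_n\omega_i^{(n)}>0$ have the same common fixed points as the whole family;

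(C5) $F,V:C\to H_1$ are as in (1.2), $\mu>0$, $\tau\ge0$, and $G:=\mu V-\tau F$ is $\sigma$-strongly monotone with $\sigma>0$.

The proof in [1] takes all limit weights to be positive, which implies (C4). We call everything other than $\{\alpha_n\},\{\gamma_n\}$ the *data*, and data always satisfy (C2)–(C5). Absorbing $\tau$ and $\mu$ into $F$ and $V$, we take $\tau=\mu=1$.

We need the following lemmas.

**Lemma 2.1** ([1], proofs of Lemmas 3.1 and 3.2) *The mapping $Q:C\to C$ that sends $x_n$ to $v_n$ in* (1.4) *is averaged nonexpansive and fixes each point of $\Gamma\cap\mathrm{VI}(C,D)$. If $X:C\to C$ is nonexpansive, then $\operatorname{Fix}(XQ)=\operatorname{Fix}(X)\cap\Gamma\cap\mathrm{VI}(C,D)$ whenever this intersection is nonempty.*

**Lemma 2.2** ([13, 14]) *Strict pseudo-contractions are Lipschitzian. If $\omega_i\ge0$, $\sum\omega_i=1$ and $\max k_i\le\beta<1$, then $\beta I+(1-\beta)\sum\omega_iT_i$ is nonexpansive. Its fixed point set is $\bigcap_{\omega_i>0}\operatorname{Fix}(T_i)$ when this set is nonempty.*

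**Lemma 2.3** ([15]) *If $S:C\to C$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$.*

**Lemma 2.4** ([16]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nc_n+b_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup c_n\le0$ and $\sum|b_n|<\infty$. Then $a_n\to0$.*

**Lemma 2.5** *Let $h,\theta\in(0,1]$ and $\nu\ge\theta$. If $\psi\in C^1[0,1]$ and $h\nu\le\psi'\le2\nu$, then $\int_0^1\sin^2\psi\ge h^3\theta^2/32$.*

*Proof* The integral of $\sin^2$ over an interval of length $x$ is at least $(x-|\sin x|)/2\ge x\min\{1,x^2\}/16$. Change variables and take $x=h\nu$. □

**Lemma 2.6** *If $\Phi_k/k\not\to\infty$, there is $M\ge1$ such that, for every $k$, chains of length $k$ and logarithmic cost at most $Mk$ begin at arbitrarily large indices. The same holds for $\Psi_k$ and the linear cost.*

*Proof* For some $M\ge1$ there are chains of arbitrarily large length $k'$ and cost at most $Mk'/2$. Given $k$ and $n$, take $k'\ge2k(n+1)$. Cut the chain into pieces of length $k$, and discard the remainder and the first $n$ pieces. At least $k'/(2k)$ pieces are left. They begin after $n$, and one has cost at most $Mk$. □

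Put $S_n=(\beta_nI+(1-\beta_n)\sum_i\omega_i^{(n)}T_i)Q$, and define $S$ in the same way with the limit parameters. These mappings are nonexpansive and fix each point of $\mathcal F$, and $\operatorname{Fix}(S)=\mathcal F$. Scheme (1.4) becomes

$$x_{n+1}=P_CZ_nx_n,\qquad Z_n=\gamma_nI+(1-\gamma_n)S_n+\alpha_n(F-VS_n),\tag{2.1}$$

with $y_n=S_nx_n$. Bounded variation gives a summable sequence $\{b_n\}$ such that

$$\|S_nx-S_{n-1}x\|+\|Z_nx-Z_{n-1}x\|\le b_n(1+\|x-q\|),\quad\forall x\in C.\tag{2.2}$$

From now on we use only the form (2.1), so the letters $u,v,f,\rho,\delta$ are free. The data are *affine* if $C=H_1$ and $F$, $V$ and all $S_n$ are affine.

In the counterexamples, $C=H_1=H_2$, $A=I$, $\beta_n=0$, and the four monotone operators defining $Q$ vanish. Then $Q=I$ and $S_n=\sum_i\omega_i^{(n)}T_i$. We write $\kappa_n=1-\alpha_n-\gamma_n$ and $\kappa=\inf\kappa_n>0$.

## 3 Main results

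For a sequence generated by (2.1), put

$$r_n=\|x_n-q\|,\quad R_n=1+\max_{j\le n}r_j,\quad d_n=\|x_{n+1}-x_n\|,\quad e_n=\|x_n-y_n\|,$$

$$w_n=\gamma_nx_n+(1-\gamma_n)y_n,\qquad g_n=\langle Gq,q-w_n\rangle.$$

Note that $e_n\le2r_n$ and $\|w_n-q\|\le r_n$. Let $\Lambda=\max\{1,\sigma,(L+2K)^2/\sigma,(\|Gq\|+L+K)^2\}$.

**Lemma 3.1** *The following estimates hold:*

$$\|x_{n+1}-w_n\|\le\Lambda\alpha_nR_n,\qquad|d_n-(1-\gamma_n)e_n|\le\Lambda\alpha_nR_n,\tag{3.1}$$

$$d_n\le(1+\Lambda\alpha_n)d_{n-1}+b_nR_n,\tag{3.2}$$

$$r_{n+1}^2\le(1-\sigma\alpha_n)r_n^2+[\Lambda\alpha_n-\gamma_n(1-\gamma_n)]e_n^2+2\alpha_ng_n+\Lambda\alpha_n^2R_n^2.\tag{3.3}$$

*Proof* Let $h_n=Fx_n-Vy_n$. Then $x_{n+1}=P_C(w_n+\alpha_nh_n)$, $w_n\in C$ and $\|h_n\|\le\sqrt\Lambda R_n$. This gives (3.1). Since $Z_n$ is $(1+\Lambda\alpha_n)$-Lipschitzian, (2.2) gives (3.2).

Next, $\|w_n-q\|^2\le r_n^2-\gamma_n(1-\gamma_n)e_n^2$. Writing $h_n=-Gq-(Gx_n-Gq)+(Vx_n-Vy_n)$, we get

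$$2\langle h_n,w_n-q\rangle\le2g_n-2\sigma r_n^2+2(L+2K)r_ne_n\le2g_n-\sigma r_n^2+\Lambda e_n^2.$$

Expanding $\|w_n-q+\alpha_nh_n\|^2$ proves (3.3). □

**Lemma 3.2** *If $d_n/R_n\to0$, then $x_n\to q$.*

*Proof* By (3.1), $e_n=o(R_n)$, and so

$$r_{n+1}^2\le(1-\sigma\alpha_n)r_n^2+\alpha_n(2g_n+o(R_n^2)).$$

If $R_n\to\infty$, then $g_n=o(R_n^2)$, and the right side is eventually at most $(R_n-1)^2$. Then $R_n$ is eventually constant, a contradiction. Hence $\{x_n\}$ is bounded, $e_n\to0$ and $w_n-Sw_n\to0$. Lemma 2.3 and (1.2) give $\limsup g_n\le0$, and Lemma 2.4 applies. □

For fixed $t\ge1$ and large $n$, let $W_n=[n',n)$ be the shortest interval of indices of this form with $\alpha(W_n)\ge t$. Then $\alpha(W_n)\le t+1$, and $n'\to\infty$ as $n\to\infty$.

**Lemma 3.3** *For fixed $t$, the maximum of $R_n^{-2}\sum_{j\in I}\alpha_jg_j$ over all possibly empty intervals $I\subset W_n$ tends to zero.*

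*Proof* If $R_n\to\infty$, use $|g_j|\le\|Gq\|R_n$. Suppose that $\{x_n\}$ is bounded. Then $w_{n+1}-Sw_n\to0$ by (2.2), (3.1) and $\gamma_n\to0$.

We use the averaging computation from Baillon's ergodic theorem [17]. Fix an integer $p\ge1$ and put $z_n=p^{-1}\sum_{j=n}^{n+p-1}w_j$. For these $j$,

$$\|w_{j+1}-Sz_n\|^2\le\|w_j-Sz_n\|^2+2\langle w_j-Sz_n,Sz_n-z_n\rangle+\|Sz_n-z_n\|^2+o(1).$$

Averaging yields $\|z_n-Sz_n\|^2\le p^{-1}\|w_n-Sz_n\|^2+o(1)$. Given $\varepsilon>0$, Lemma 2.3 and (1.2) therefore provide $p$ such that $\bar g_n:=p^{-1}\sum_{j=n}^{n+p-1}g_j\le\varepsilon$ for all large $n$. Summation by parts gives

$$\Bigl|\sum_{j\in I}\alpha_j(g_j-\bar g_j)\Bigr|\le p\sup_j|g_j|\Bigl(2\sup_{j\ge n'}\alpha_j+\sum_{j\ge n'}|\alpha_{j+1}-\alpha_j|\Bigr)\to0.$$

The maximum is thus at most $\varepsilon(t+1)+o(1)$. □

The next lemma contains the main construction. The orbit is amplified in a rapidly oscillating component on blocks with little averaging. It is then carried across the other blocks in a slowly oscillating component, which averaging hardly affects. Prescribing an orbit before the mapping is an idea found in Genel and Lindenstrauss [18]. The transfers between components are in the spirit of Millionshchikov's rotation method [19].

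**Lemma 3.4** *For every $M\ge1$ there are $L_0$ and $k_0$ with the following property. Consider a chain of length $k\ge k_0$ and logarithmic cost at most $Mk$, with union $[m,m')$, and let $a>0$. Then there are a Hilbert space $X$, a unit vector $u$, a linear isometry $U$ with $\operatorname{Fix}(U)=\{0\}$, and a gradient mapping $F:X\to X$ such that:*

(i) *$F0=0$, $F$ is $(L_0+1)$-Lipschitzian, and $I-F$ is $\frac12$-strongly monotone;*

(ii) *the solution of $x_{n+1}=\alpha_nFx_n+\gamma_nx_n+\kappa_nUx_n$, $x_m=au$, satisfies $\max_{m\le n\le m'}\|x_n\|\ge e^ka$.*

*Proof* The rescaling $F\mapsto aF(\cdot/a)$ reduces the claim to $a=1$. The value of $L_0$ will be fixed at the end. Choose $n_*$ with $(L_0+1)\alpha_n+\gamma_n\le1/12$ for $n\ge n_*$, and put $k_0=6n_*$. The proof has five steps.

*Step 1. We choose the transfer intervals.*

At least half of the blocks have cost at most $2M$, and hence satisfy $\alpha(I)+2\gamma(I)\le M':=3e^{2M}$. Call such a block good if it begins at or after $n_*$. There are $k'\ge k/3$ good blocks.

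In the $j$th good block choose three adjacent intervals, each with $\alpha$-sum in $[1/4,1/3]$. Denote the first by $E_{2j-1}$ and the third by $E_{2j}$. Put $n_0=m$ and $n_i=1+\max E_i$. Let $J_0=[m,n_1)$ and $J_{2k'}=E_{2k'}$. For $0<i<2k'$, let $J_i$ be the smallest interval containing $E_i\cup E_{i+1}$.

For odd $i$, $J_i$ lies in a good block. The $J_i$ with even $i$ are disjoint, and each block meets at most two of them.

*Step 2. We define the linear part.*

Let $X=\bigoplus_{i=0}^{2k'}X_i$, where $X_i=L^2([0,1];\mathbb C)$ is regarded as a real space. Define multiplication operators on $X_i$ by

$$\begin{array}{llll}
U=e^{\mathrm i\theta_is},&F_0=0,&\theta_i=(1+\gamma(J_i))^{-1/2}&(i\text{ even}),\\
U=-e^{\mathrm i\theta_is},&F_0=-L_0,&\theta_i=1&(i\text{ odd}).
\end{array}$$

On $X_i$, the operator $\alpha_nF_0+\gamma_nI+\kappa_nU$ multiplies by

$$p_{i,n}(s)=(-1)^i(\kappa_ne^{\mathrm i\theta_is}+c),$$

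where $c=\gamma_n$ for even $i$ and $c=L_0\alpha_n-\gamma_n$ for odd $i$. For odd $i$ we use only $n\ge n_*$. From $|p_{i,n}|\ge\kappa_n+c\cos\theta_is$ we obtain

$$\begin{aligned}
|p_{i,n}|&\ge1-\alpha_n-\theta_i^2\gamma_n\ge\exp\bigl(-(\alpha_n+\theta_i^2\gamma_n)/\kappa\bigr)&&(i\text{ even}),\\
|p_{i,n}|&\ge1-\alpha_n-2\gamma_n+\tfrac12L_0\alpha_n\ge\exp\bigl(\tfrac14L_0\alpha_n-2\alpha_n-4\gamma_n\bigr)&&(i\text{ odd}).
\end{aligned}$$

Hence the product of the $|p_{i,n}|$ over any subinterval of $J_i$ is at least

$$\pi_i:=e^{-(\alpha(J_i)+1)/\kappa}\quad(i\text{ even}),\qquad\pi_i:=e^{-2M'}\quad(i\text{ odd}).$$

Put $\zeta_i=1$ for even $i$ and $\zeta_i=e^{L_0/16}$ for odd $i$. If $n\in E_{i+1}$, the product over $[n_i,n)$ is at least $\pi_i\zeta_i$. For odd $i$ this holds because $[n_i,n)$ contains the middle interval chosen in Step 1.

We also have

$$\frac{d}{ds}\arg p_{i,n}=\theta_i\operatorname{Re}\frac{\kappa_ne^{\mathrm i\theta_is}}{\kappa_ne^{\mathrm i\theta_is}+c}\in[h\theta_i,2\theta_i],\qquad h:=\kappa^2/2.\tag{3.4}$$

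Indeed, for even $i$ the real part lies in $[\kappa^2,1]$, since $c\cos\theta_is\ge0$ and $|p_{i,n}|\le1$. For odd $i$ it lies within $1/10$ of $1$, since $|c|\le1/12$ and $\kappa_n\ge11/12$.

*Step 3. We prescribe the orbit and show that its transfer points are isolated.*

Put $\varepsilon_0=(h^3/32)^{1/2}$, $\varepsilon_1=\varepsilon_0/700$, and

$$a_0=1,\qquad a_{i+1}=\varepsilon_1\pi_{i+1}\pi_i\zeta_i\theta_ia_i.\tag{3.5}$$

For $n\ge\min J_i$, let $u_{i,n}$ solve $u_{i,n+1}=p_{i,n}u_{i,n}$ with $u_{i,n_i}\equiv a_i$. Set $\chi_{0,n}=1$ and $\chi_{i,n}=\alpha(E_i\cap[1,n))/\alpha(E_i)$ for $i\ge1$. For $n\ge m$ define $x_n=(\chi_{i,n}u_{i,n})_i$, where a component is zero if $\chi_{i,n}=0$.

Then $u:=x_m$ is a unit vector, and

$$x_{n+1}=\alpha_n(F_0x_n+f_n)+\gamma_nx_n+\kappa_nUx_n.\tag{3.6}$$

Here $f_n=u_{i,n+1}/\alpha(E_i)\in X_i$ for $n\in E_i$, and $f_n=0$ outside $\bigcup_iE_i$. By Step 2, $\|f_n\|\le4a_i/\pi_i$ for $n\in E_i$.

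Now let $n\in E_{i+1}$. The $i$th component of $x_n$ is $u_{i,n}$, and $|u_{i,n}|\ge\pi_i\zeta_ia_i$ pointwise. For $j\ne n$, the $i$th component of $x_j$ is zero or a positive multiple of $u_{i,j}$. In the second case, (3.4) shows that the arguments of $u_{i,j}$ and $u_{i,n}$ differ by $\pm\psi$, where $\psi$ satisfies Lemma 2.5 with $\nu=\theta_i|n-j|$. Since $|z-z'|\ge|z|\,|\sin(\arg z-\arg z')|$, in both cases

$$\|x_n-x_j\|\ge2\rho_n:=\varepsilon_0\theta_i\pi_i\zeta_ia_i.\tag{3.7}$$

Also $\|x_n\|\ge2\rho_n$. By (3.5), $\|f_n\|\le8\rho_n/700$.

*Step 4. We construct $F$.*

Define the finite sum

$$\varphi(x)=\sum_{n\in\bigcup E_i}\langle f_n,x-x_n\rangle\bigl(1-\|x-x_n\|^2/\rho_n^2\bigr)_+^3.$$

Each term is of class $C^2$, and its Hessian has norm at most $42\|f_n\|/\rho_n\le1/2$. By (3.7), the open balls with centers $x_n$ and radii $\rho_n$ are disjoint. None contains $0$ or another point of the orbit. Thus $\nabla\varphi$ is $\frac12$-Lipschitzian, $\nabla\varphi(0)=0$, and $\nabla\varphi(x_n)=f_n$ for all $n\ge m$.

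The operator $F_0$ is self-adjoint and negative semidefinite. So $F=F_0+\nabla\varphi$ is a gradient mapping satisfying (i). By (3.6), $\{x_n\}$ is the orbit in (ii).

*Step 5. We estimate the amplification.*

By Step 1 and the subadditivity of $x\mapsto\ln(1+x)$,

$$-\sum_i\ln\theta_i\le Mk,\qquad-\sum_i\ln\pi_i\le\Bigl(\frac{M+2}{\kappa}+2M'\Bigr)k.$$

Therefore (3.5) gives

$$\ln a_{2k'}\ge\frac{k'L_0}{16}+2k'\ln\varepsilon_1+2\sum_i\ln\pi_i+\sum_i\ln\theta_i\ge\Bigl(\frac{L_0}{48}-M''\Bigr)k,$$

where $M''>0$ depends only on $M$ and $\kappa$. Take $L_0=48(M''+1)$. Then $\|x_{n_{2k'}}\|\ge a_{2k'}\ge e^k$. □

To start an amplification at a late index, we use a component that converges slowly.

**Lemma 3.5** *Let $m_1<m_2<\cdots$. Suppose that $0\le\omega_{m_j}\le2^{-j-2}$, and that $\omega_n=0$ for all other $n$. On $\ell^2$, let $\bar z=(2^{-j})_{j\ge1}$, $Y=\operatorname{diag}(1-\frac1{4m_j})$, and*

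$$z_1=\bar z,\qquad z_{n+1}=\alpha_n\bar z+\gamma_nz_n+\kappa_n(1-\omega_n)Yz_n.$$

*Then the coordinates satisfy $0\le z_n^j\le2^{-j}$, and $z_n^j\ge2^{-j-1}$ for $n\le m_j$. Moreover, $z_n^j\le2^{-j-3}$ beyond an index depending only on $j$, $m_j$, $\{\alpha_n\}$ and $\{\gamma_n\}$.*

*Proof* The first assertion follows by induction. At step $n$, the difference $2^{-j}-z_n^j$ increases by at most $(\omega_n+\frac1{4m_j})2^{-j}$. Since $\sum\omega_n\le1/4$, this gives the second. The third follows from $z_{n+1}^j\le(1-\frac{\kappa}{4m_j})z_n^j+\alpha_n$ and $\alpha_n\to0$. □

**Theorem 3.1** *Let $\{\alpha_n\}$ and $\{\gamma_n\}$ satisfy* (C1). *The following are equivalent:*

(a) *for all data satisfying* (C2)–(C5), *scheme* (1.4) *converges strongly to the solution of* (1.2);

(b) *for all such data, the iterates are bounded;*

(c) *$\Phi_k/k\to\infty$.*

*If* (c) *fails, there is an unbounded orbit with $N=2$, $V=I$ and a gradient mapping $F$. If, for some $M$, there are arbitrarily long chains beginning at index $1$ whose logarithmic cost is at most $M$ times their length, one can take $N=1$ and a linear isometry $T_1$.*

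*Proof* Clearly (a) implies (b). Steps 1 and 2 show that (c) implies (a), and Step 3 gives the counterexamples.

*Step 1. We derive three estimates from a nonconvergent orbit.*

Suppose $x_n\not\to q$. By Lemma 3.2, there is $\varepsilon\in(0,1)$ such that $d_n\ge\varepsilon R_n$ for infinitely many $n$. Put $E=\ln(5/\varepsilon^2)$ and $\theta_*=\sigma/(16\Lambda)$. Fix

$$t\ge\max\{E,\,2E/\sigma,\,10/\theta_*\}.$$

Let $n\to\infty$ along those indices, and divide $r_j,d_j,e_j$ by $R_n$ without changing notation. The estimates below hold for large $n$, uniformly for $n'\le j\le n$.

Iterating (3.2) from $j$ to $n$ gives $d_j\ge\varepsilon_t:=\frac\varepsilon2e^{-\Lambda(t+2)}$. Then (3.1) shows that $e_j/d_j\to1$. In particular, $\varepsilon_t\le d_j\le3r_j\le3$.

Define

$$c_{n'}=0,\qquad c_{j+1}=\max\{0,\;c_j+2\alpha_jg_j/R_n^2+\Lambda\alpha_j^2\}.$$

Thus $c_j$ is the largest sum of these increments over a possibly empty subinterval of $W_n$ ending at $j-1$. By Lemma 3.3, $\max_jc_j\to0$. Consequently $P_j:=r_j^2-c_j$ is positive, $P_j/r_j^2\to1$, and $\theta_j:=d_j^2/P_j\le5$. From (3.3), (3.2) and $\ln x\le x-1$,

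$$\ln\frac{P_{j+1}}{P_j}\le-\sigma\alpha_j+2\Lambda\alpha_j\theta_j-\tfrac12\gamma_j\theta_j,\qquad
\ln\frac{d_{j+1}}{d_j}\le\Lambda\alpha_{j+1}+\frac{b_{j+1}}{\varepsilon_t}\tag{3.8}$$

for $j\in W_n$.

Since $P_{n'}\le1$, $d_{n'}\le3$, $d_n\ge\varepsilon$ and $P_n\ge\varepsilon^2/5$, both $\ln(P_n/P_{n'})$ and $\ln(d_n/d_{n'})$ are at least $-E$. Summing the first inequality in (3.8) gives

$$\sum_{j\in W_n}\alpha_j\theta_j\ge4\theta_*t,\qquad\sum_{j\in W_n}\gamma_j\theta_j\le42\Lambda t.\tag{3.9}$$

By (3.8), the upward variations of $\ln P_j$ and $\ln d_j$ are at most $20\Lambda t$ and $4\Lambda t$. Total variation equals twice the upward variation minus the net change. The two total variations are therefore at most $41\Lambda t$ and $9\Lambda t$, and

$$\sum_{j\in W_n}|\ln\theta_{j+1}-\ln\theta_j|\le59\Lambda t.\tag{3.10}$$

*Step 2. We claim that* (c) *fails.*

Let $\Omega=\{j\in W_n:\theta_j\ge\theta_*\}$. By (3.9), $4\theta_*t\le5\alpha(\Omega)+2\theta_*t$, so $\alpha(\Omega)\ge2\theta_*t/5$.

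Put $m_0=\min\Omega$. As long as possible, let $m_i$ be the least $m\in\Omega$ with $\alpha([m_{i-1},m))\ge1$. Let $m_k$ be the last index chosen. These indices divide $\Omega$ into $k+1$ parts, each with $\alpha$-sum less than $2$. Hence $k\ge\theta_*t/5-1\ge\theta_*t/10$.

Consider the chain $I_i=[m_{i-1},m_i)$. Let $\Delta_i$ be the part of the sum (3.10) over $I_i$. On $I_i$ we have $\theta_j\ge\theta_*e^{-\Delta_i}$, so

$$\ln(1+\gamma(I_i))\le\Delta_i+\theta_*^{-1}\sum_{j\in I_i}\gamma_j\theta_j.$$

The logarithmic cost is at most $(2+59\Lambda+42\Lambda/\theta_*)t\le Mk$, with $M$ independent of $t$. Since $t$ can be arbitrarily large, (c) fails.

*Step 3. If* (c) *fails, there is an unbounded orbit.*

Take $M$ from Lemma 2.6 and $L_0,k_0$ from Lemma 3.4. Choose successively chains of length $k_0+2j$ and logarithmic cost at most $M(k_0+2j)$, the $j$th beginning at an index $m_j+1\ge2$. Take $m_{j+1}$ beyond the $j$th chain, and so large that $z^j_{m_{j+1}}\le2^{-j-3}$ in Lemma 3.5. Set $\omega_{m_j}=2^{-j-2}$.

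Put $s_j(z)=\frac12(z^j-z^{j-1})_+$, with $z^0=0$. Lemma 3.5 gives

$$s_j(z_{m_i})=0\quad(i<j),\qquad s_j(z_{m_j})\ge2^{-j-3}.$$

Apply Lemma 3.4 to the $j$th chain with $a=\kappa_{m_j}\omega_{m_j}s_j(z_{m_j})\ge\kappa2^{-2j-5}$, obtaining $X^{(j)},u_j,U_j,F_j$. On $H_1=\ell^2\oplus\bigoplus_jX^{(j)}$, define $V=I$ and

$$T_1(z,x)=(Yz,(U_jx^j)_j),\quad T_2(z,x)=(0,(s_j(z)u_j)_j),\quad F(z,x)=(\bar z,(F_jx^j)_j).$$

Give $T_1,T_2$ the weights $1-\omega_n,\omega_n$. Both mappings are nonexpansive, $\operatorname{Fix}(T_1)=\{0\}$ and $T_20=0$. The mapping $F$ is an $(L_0+1)$-Lipschitzian gradient, and $I-F$ is $\frac12$-strongly monotone. So (C2)–(C5) hold.

Start from $(\bar z,0)$. The first component of the orbit is $z_n$. The component in $X^{(j)}$ is zero through index $m_j$ and equals $au_j$ at index $m_j+1$. It then follows the orbit of Lemma 3.4 throughout the $j$th chain. Its norm reaches at least $\kappa2^{-2j-5}e^{2j}$, which tends to infinity with $j$.

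For the last assertion, choose such chains beginning at $1$, the $j$th of length at least $\max\{k_0,j\}$. Apply Lemma 3.4 with $a=2^{-j}$. On $\bigoplus_jX^{(j)}$ take $T_1=\bigoplus U_j$, $F=\bigoplus F_j$ and $x_1=(2^{-j}u_j)_j$. The norm of the $j$th component reaches at least $(e/2)^j$. □

**Theorem 3.2** *Let $\{\alpha_n\}$ and $\{\gamma_n\}$ satisfy* (C1). *Scheme* (1.4) *converges strongly to the solution of* (1.2) *for all affine data satisfying* (C2)–(C5) *if and only if $\Psi_k/k\to\infty$.*

*Proof* *Step 1. The condition is sufficient.*

Denote linear parts by hats, and put

$$\hat Z_j(\gamma)=\gamma I+(1-\gamma)\hat S_j+\alpha_j(\hat F-\hat V\hat S_j).$$

For $\gamma\in[0,1]$ its norm is at most $1+\Lambda\alpha_j$. The computation proving (3.3), applied to the linear parts, gives for large $j$

$$\|\hat Z_j(\gamma)\|\le e^{-\sigma\alpha_j/4}\quad\text{if }2\Lambda\alpha_j\le\gamma\le1/2.\tag{3.11}$$

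The interval $W_n$ contains a chain of length $\lfloor t/2\rfloor$. We can therefore fix $t$ so large that $e^{-\sigma t/4}\le1/4$ and $\gamma(W_n)\ge2\Lambda\alpha(W_n)$ for all large $n$.

We now redistribute the Mann coefficients inside $W_n$. Put

$$\vartheta=2\Lambda\alpha(W_n)/\gamma(W_n)\le1,\qquad\delta_j=2\Lambda\alpha_j-\vartheta\gamma_j.$$

Then $\sum_{W_n}\delta_j=0$ and $\sum_{W_n}|\delta_j|\le4\Lambda(t+1)$. For $s\in[0,1]$, let $Y_j=\hat Z_j(\gamma_j+s\delta_j)$ and $\Pi(s)=Y_{n-1}\cdots Y_{n'}$. Write $\Pi_{>j}$ and $\Pi_{<j}$ for the partial products. Their norms are at most $e^{\Lambda(t+1)}$, and

$$\Pi'(s)=\sum_{j\in W_n}\delta_j\,\Pi_{>j}(I-\hat S_j)\Pi_{<j}.$$

As $n\to\infty$, $\|\hat S_j-Y_j\|\to0$ uniformly in $j$ and $s$. Thus the operator multiplying $\delta_j$ is $\Pi_{>j}\Pi_{<j}-\Pi(s)+o(1)$. Moreover,

$$\Pi_{>j+1}\Pi_{<j+1}-\Pi_{>j}\Pi_{<j}=\Pi_{>j+1}(Y_j-Y_{j+1})\Pi_{<j}.$$

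By bounded variation, the sum of the norms of these differences tends to zero. So all the operators multiplying the $\delta_j$ agree up to $o(1)$. Since $\sum\delta_j=0$, we get $\Pi'(s)\to0$ uniformly in $s$.

By (3.11), $\|\Pi(1)\|\le1/4$. Hence $\|\Pi(0)\|\le1/2$ for large $n$. By (2.2), $x_{j+1}-x_j$ differs from $\hat Z_j(\gamma_j)(x_j-x_{j-1})$ by at most $b_jR_j$ in norm. Consequently

$$d_{n-1}\le\tfrac12d_{n'-1}+o(R_{n-1}).$$

The sequence $d_n/R_n$ is bounded by (3.1), so its upper limit is zero. Lemma 3.2 applies.

*Step 2. The condition is necessary.*

Suppose that it fails. Take $M$ from Lemma 2.6 and put $L_0=8M+3$. Choose chains of length $3j$ and linear cost at most $3Mj$, beginning at indices $m_j+1$. Take $m_1$ large and $m_{j+1}$ beyond the $j$th chain.

On $\ell^2\oplus\mathbb R$, with the notation of Lemma 3.5, let $V=I$ and

$$T_1(z,v)=(Yz,-v),\quad T_2(z,v)=(0,\langle z,\bar z\rangle),\quad F(z,v)=(\bar z,-L_0v).$$

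Use the weights $1-\omega_n,\omega_n$ and start from $(\bar z,0)$. These data are affine and satisfy (C2)–(C5). The scalar component obeys

$$v_{n+1}=-p_nv_n+\kappa_n\omega_n(v_n+\langle z_n,\bar z\rangle),\qquad p_n=1+(L_0-1)\alpha_n-2\gamma_n.$$

For $n\ge m_1$ we have $p_n\ge1/2$ and $\ln p_n\ge(L_0-1)\alpha_n/2-4\gamma_n$. Thus the product of the $p_n$ over the $j$th chain is at least $e^{3j}$.

Choose the weights successively. If $|v_{m_j}|\ge4^{-j-1}$, take $\omega_{m_j}=0$. Otherwise $v_{m_j}+\langle z_{m_j},\bar z\rangle\ge4^{-j-1}$ by Lemma 3.5. The choices $\omega_{m_j}=0$ and $\omega_{m_j}=2^{-j-2}$ then give values of $v_{m_j+1}$ that differ by at least $\kappa2^{-3j-4}$. In either case we can ensure $|v_{m_j+1}|\ge\kappa2^{-3j-5}$. Since $e^3>8$, the orbit is unbounded. □

If $\gamma_n/\alpha_n$ is bounded, both conditions fail, and some restriction on the constants is unavoidable. The next theorem identifies it for a constant ratio.

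**Theorem 3.3** *Assume* (C1), *and let $c\ge0$.*

(a) *Suppose $\gamma_n\ge c\alpha_n$ for all large $n$. Then $x_n\to q$ for all data satisfying* (C2)–(C5) *and*

$$L^2<\eta^2+2c\sigma.\tag{3.12}$$

(b) *Suppose $\gamma_n\le c\alpha_n$ for all $n$. If $\eta>0$, $0<\sigma\le\eta+L$ and* (3.12) *fails, there are linear data in $\mathbb R^2$ with these constants and $N=1$ for which $x_n\not\to q$.*

*Proof* (a) Define $v_n\in[\eta,K]$ by $\langle Vx_{n+1}-Vx_n,x_{n+1}-x_n\rangle=v_nd_n^2$, with $v_n=\eta$ if $d_n=0$. Put $\delta=(\eta^2+2c\sigma-L^2)/(2K+2c)>0$. Strong monotonicity of $V-F$ gives

$$\|(F+cI)x_{n+1}-(F+cI)x_n\|\le\sqrt{L^2+2c(v_n-\sigma)+c^2}\;d_n\le(v_n+c-\delta)d_n.\tag{3.13}$$

Since $P_C$ is firmly nonexpansive,

$$(1+\alpha_nv_n)d_n\le\|Z_nx_n-Z_{n-1}x_{n-1}+\alpha_n(Vx_{n+1}-Vx_n)\|.$$

Replace $Z_{n-1}$ by $Z_n$, at a cost of $b_nR_n$. By (3.1) and (2.2), both $\|x_{n+1}-S_nx_n\|$ and $\|x_n-S_nx_{n-1}\|$ are $o(R_n)$. So the terms containing $V$ contribute $o(\alpha_n)R_n$. Write $\gamma_nI+\alpha_nF=(\gamma_n-c\alpha_n)I+\alpha_n(F+cI)$ and apply (3.13) to obtain

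$$(1+\alpha_nv_n)d_n\le(1+\alpha_nv_{n-1}-\delta\alpha_n)d_{n-1}+(o(\alpha_n)+b_n)R_n.$$

Hence $a_n=(1+\alpha_nv_n)d_n/R_n$ satisfies, for large $n$,

$$a_n\le(1-\tfrac12\delta\alpha_n)a_{n-1}+o(\alpha_n)+b_n+2K|\alpha_n-\alpha_{n-1}|.$$

Lemmas 2.4 and 3.2 give $x_n\to q$.

(b) Here $L\ge\eta$, so $|\eta-\sigma|\le L$. On $\mathbb C$, let $V=\eta I$ and let $F$ multiply by $f=\eta-\sigma+\mathrm i\sqrt{L^2-(\eta-\sigma)^2}$. The failure of (3.12) means $|f+c|\ge\eta+c$. Let $T_1$ multiply by $\zeta=(f+c)/|f+c|$.

Then $q=0$ and $x_{n+1}=p_nx_n$, where

$$\operatorname{Re}(\bar\zeta p_n)=1-\gamma_n-\eta\alpha_n+\alpha_n|f+c|-(c\alpha_n-\gamma_n)\operatorname{Re}\zeta\ge1.$$

Thus $|x_n|\ge|x_1|$ for all $n$, and any $x_1\ne0$ gives the example. □

**Remark 3.1** Our results compare with Theorem 3.1 of [1] as follows.

(i) Theorem 3.3(a) with $c=0$ covers (1.3). For $c>0$ it admits $\tau L>\mu\eta$, so the Mann term enlarges the admissible range even though it tends to zero.

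(ii) The restriction $\sigma\le\eta+L$ in Theorem 3.3(b) is automatic when $\eta$ is the best constant for $V$, because $V=G+F$.

(iii) The counterexamples use the endpoint $l=\max k_i$, which [1] allows. It includes the classical case of a nonexpansive mapping applied without relaxation. If $l>\max k_i$, then (C1)–(C5) alone give convergence. Indeed, the $S_n$ are then eventually averaged with a common constant. The first inequality in (3.8) gains a term $-\nu\theta_j$ with a fixed $\nu>0$, so $\sum_{W_n}\theta_j$ stays bounded. This is impossible, since $\theta_j\ge\varepsilon_t^2$ and the number of indices in $W_n$ tends to infinity.

**Corollary 3.1** *Under* (C1)–(C5), *if $\gamma_n/\alpha_n\to\infty$, then $x_n\to q$.*

*Proof* The $j$th block of any chain satisfies $\gamma(I_j)\ge\inf_{n\ge j}\gamma_n/\alpha_n$. Hence $\Phi_k/k\to\infty$. □

## 4 Numerical examples

We give two examples with explicit coefficients. The first shows that the logarithm in (1.5) matters even for a single mapping.

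**Example 4.1** Let $[j]$ be the largest power of $2$ dividing $j$, and fix $0<p\le1$. Put

$$\alpha_n=\frac1{2n},\qquad\gamma_n=\frac{2^{[j]^p}}{8n}\quad\text{for }n\in\Delta_j:=[8^{j-1},8^j).$$

On $\Delta_j$, $\gamma_n$ decreases and is at most $4^{-j}$, so (C1) holds. Also $1\le\alpha(\Delta_j)<2$ and $\liminf\gamma_n/\alpha_n=1/2$.

*For every $p$, the scheme converges for all affine data.* Over any $2^i$ consecutive integers, $\sum[j]\ge i2^{i-1}$. The number $\gamma(\Delta_j)$ is at least a positive constant times $[j]$. A chain of length $k$ covers at least $k/2-2$ consecutive intervals $\Delta_j$. Hence $\Psi_k/k\to\infty$.

*For $p<1$, there is an unbounded orbit with a single linear isometry $T_1$, $V=I$ and a nonlinear gradient mapping $F$.* Indeed,

$$\sum_{j\le k}[j]^p\le k\sum_{i\ge0}2^{i(p-1)}.$$

So the chain $\Delta_1,\dots,\Delta_k$ has logarithmic cost $O(k)$, and the last assertion of Theorem 3.1 applies.

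*For $p=1$, the scheme converges for all data.* Let $i\ge4$. Any $2^{i+2}$ consecutive blocks of a chain cover some $\Delta_j$ with $[j]\ge2^i$. This interval meets at most three blocks. One of them therefore has $\gamma(I)\ge2^{2^i}/12$, and so $\ln(1+\gamma(I))\ge2^{i-1}$. Summing over the levels $i$ gives

$$\Phi_k\ge\sum_{i\ge4}2^{i-2}\lfloor k/2^{i+2}\rfloor.$$

Hence $\Phi_k/k\to\infty$.

**Example 4.2** Take the values used in [1, Algorithm 4.2]: $\alpha_n=1/(8n)$, $\gamma_n=1/(10n)$ and $\mu V=\frac13I$. Condition (1.3) reads $\tau L<1/3$.

Suppose that $-F$ is monotone, so that $\sigma=1/3$. Since $c=4/5$, Theorem 3.3 gives the exact range

$$\tau L<\sqrt{29/45}\approx0.803.$$

At equality, let $\tau F$ multiply by $\mathrm i\sqrt{29/45}$ on $\mathbb C$, and let $T_1$ be the rotation through $\arccos(12/17)$. The scheme reduces to $x_{n+1}=T_1x_n$, so the iterates stay on a circle.

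## 5 Results and discussion

For affine data, only the total amount of averaging in a window matters asymptotically, as Step 1 of the proof of Theorem 3.2 shows. A nonlinear mapping can move the orbit to a frequency of order $\gamma(I)^{-1/2}$ before a heavily averaged block and move it back afterwards. The averaging then reduces the amplitude only by a power of $\gamma(I)$. This is the source of the logarithm.

The necessity parts of Theorems 3.1 and 3.2 use infinite-dimensional spaces and a redundant mapping whose weight tends to zero. If all limit weights are required to be positive, the condition $\Phi_k/k\to\infty$ remains sufficient, and its version for chains beginning at index $1$ remains necessary. We have not determined the exact condition for that smaller class of data. Theorem 3.3 and both examples are unaffected by this distinction.

## 6 Conclusions

Under (C1)–(C5), hypothesis (1.3) can be removed from the convergence theorem for scheme (1.4) exactly when $\Phi_k/k\to\infty$. For affine data it can be removed exactly when $\Psi_k/k\to\infty$, which is a strictly weaker condition. When $\gamma_n=c\alpha_n$ it cannot be removed, and for $\sigma\le\mu\eta+\tau L$ its sharp replacement is $(\tau L)^2<(\mu\eta)^2+2c\sigma$.
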